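\documentclass[letterpaper,11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\lopt}{\mathrm{lexopt}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\sd}{\mathbin{\triangle}}

\title{Tight Approximation Ratios of Lexicographically Maximal Solutions\\ in Matroid $q$-Parity Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that any two distinct weights in a maximization problem differ by a factor of at least $\alpha>1$.
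B\'erczi, Kir\'aly, Yamaguchi, and Yokoi proved that a lexicographically maximal solution then has at least $\min\{\alpha/2,1\}$ times the optimal weight in matching and in matroid intersection, and they asked about matroid parity.
We determine the worst-case ratio for matroid $q$-parity in arbitrary matroids, for every $q\ge 2$ and every $\alpha>1$: it is exactly $\alpha/(q-2+\max\{\alpha,2\})$.
The case $q=2$ contains both of their bounds and answers their question.
We also find the exact threshold on $\alpha$ above which the two kinds of optimality coincide, and we obtain the tight ratio for the corresponding covering problems.
The proofs rest on a bound on the distance between adjacent vertices of the matroid $q$-parity polytope.

\bigskip
\noindent\textbf{Keywords:} Matroid parity, Hypergraph matching, Lexicographical maximality, Approximation ratio, Polytope adjacency
\end{abstract}

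\section{Introduction}
When the elements of a combinatorial problem fall into priority classes, it is natural to compare solutions by the number of elements they take from the first class, to break ties by the second class, and so forth.
Rank-maximal matchings \cite{IKMMP} are the best-known example.
If the classes are the level sets of a weight function, we call a best solution in this order \emph{lex-maximal}.
Its weight is close to the optimum if the smallest ratio $\alpha>1$ between two distinct weights is large.
B\'erczi, Kir\'aly, Yamaguchi, and Yokoi \cite{BKYY} made this precise for matching and for matroid intersection.
They showed that a lex-maximal solution is an $(\alpha/2)$-approximation if $\alpha\le 2$, and that the lex-maximal and maximum-weight solutions coincide if $\alpha>2$.
They treated the two problems by separate arguments and left open their common generalization, matroid parity.

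Two other papers bear directly on that question.
Matuschke, Skutella, and Soto \cite{MSS} proved that lex-maximal solutions are optimal for weights that are powers of $2$, in every independence system whose optimal value is concave in a bound on the cardinality.
Recently, Hajiaghayi and Mittal \cite[Lemma~9.3]{HM} derived from a theorem of Kobayashi, Murota, and Tanaka \cite{KMT} an interpolation property that implies this concavity for matroid parity.
Together, these results settle matroid parity for powers of $2$, and the argument of \cite{MSS} can be adapted to all weights with $\alpha\ge 2$.
Concavity fails, however, as soon as we pass to $3$-dimensional matching or to three matroids.
For matroid $q$-parity, which includes $q$-dimensional matching and the intersection of $q$ matroids, the analysis of the greedy algorithm \cite{Jenkyns,KH} gives the ratio $1/q$.
To our knowledge, the exact dependence on $\alpha$ has not been determined for any $q\ge 3$, even for $q$-dimensional matching.

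In this paper, we show that the ratio for matroid $q$-parity is $\alpha/q$ if $\alpha\le 2$ and $\alpha/(\alpha+q-2)$ if $\alpha\ge 2$ (Theorem~\ref{thm:ratio}).
The two kinds of optimality coincide if $\alpha>2+(q-2)n$, where $n$ is the number of elements of a lex-maximal solution outside the lightest class (Theorem~\ref{thm:threshold}).
Setting $q=2$ extends both main theorems of \cite{BKYY}, with the same constants, to matroid parity in arbitrary matroids.
The ratio comes from an additive bound that accounts for each pair of consecutive weights separately (Theorem~\ref{thm:additive}).
That bound also yields the ratio of lex-minimal solutions in covering problems such as edge cover and set cover (Theorem~\ref{thm:cover}).
The ratios and the threshold are best possible for every $q$.

\section{Results}\label{sec:results}
We use only textbook facts about matroids, for which we refer to \cite{Schrijver}.
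We abbreviate $X\cup\{e\}$ and $X\setminus\{e\}$ to $X+e$ and $X-e$, and we write $f(X)=\sum_{e\in X}f(e)$ for a function $f$ on elements.

Our notation for weights follows \cite{BKYY}.
Let $w\colon E\to\RR_{>0}$ be a function on a finite set $E$ with values $w_1>w_2>\dots>w_k$, where $k\ge 2$.
Put $w_{k+1}\coloneqq 0$ and
\[\alpha_w\coloneqq\min_{1\le i<k}\frac{w_i}{w_{i+1}}.\]
For $X\subseteq E$, let $X_i$ be the set of elements of $X$ of weight $w_i$, and let $X_{\le i}$, $X_{<i}$, and $X_{>i}$ be the unions of the sets $X_j$ over the indicated indices.
The \emph{profile} of $X$ is the vector $(|X_1|,\dots,|X_k|)$.
A set is \emph{lex-larger} than another if its profile is lexicographically larger.
The \emph{lex-maximal} and \emph{lex-minimal} members of a family are those with the lexicographically largest and smallest profile, respectively.
Sets with equal profiles have equal weights.

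Fix an integer $q\ge 2$.
A \emph{weighted matroid $q$-parity instance} $(\bM,\cV,w)$ consists of a matroid $\bM$ on a finite set $V$, a partition $\cV=(V_e)_{e\in E}$ of $V$ into nonempty \emph{blocks} of size at most $q$, and a weight function $w$ on the index set $E$.
A set $X\subseteq E$ is \emph{feasible}, or a \emph{solution}, if $V(X)\coloneqq\bigcup_{e\in X}V_e$ is independent in $\bM$.
We write $\opt(\bM,\cV,w)$ for the maximum weight of a solution and $\lopt(\bM,\cV,w)$ for the weight of a lex-maximal solution.

Matroid parity is the case $q=2$.
For the intersection of $q$ matroids on $E$, take their direct sum and let $V_e$ consist of the $q$ copies of $e$.
For matching in a hypergraph with edges of size at most $q$, take $V_e=\{\,(v,e)\mid v\in e\,\}$ and the partition matroid that allows one pair for each vertex $v$.

Define
\[\rho_q(\alpha)\coloneqq\frac{\alpha}{q-2+\max\{\alpha,2\}}.\]
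Our first two theorems give the approximation ratio and the threshold.

\begin{theorem}\label{thm:ratio}
Every weighted matroid $q$-parity instance $(\bM,\cV,w)$ satisfies
\[\lopt(\bM,\cV,w)\ge\rho_q(\alpha_w)\cdot\opt(\bM,\cV,w).\]
\end{theorem}

\begin{theorem}\label{thm:threshold}
Let $Y$ be a lex-maximal solution of a weighted matroid $q$-parity instance.
If $\alpha_w>2+(q-2)|Y_{<k}|$, then the lex-maximal solutions are exactly the maximum-weight solutions.
In particular, for matroid parity this holds whenever $\alpha_w>2$.
\end{theorem}

Theorem~\ref{thm:ratio} is a consequence of the following finer estimate.
For $1\le i\le k$, put
\[\lambda_i\coloneqq(q-2)\,w_{i+1}+\max\{0,\,2w_{i+1}-w_i\}.\]

\begin{theorem}\label{thm:additive}
Let $Y$ be a lex-maximal solution of a weighted matroid $q$-parity instance.
Then every solution $X$ satisfies
\[w(X)-w(Y)\le\sum_{i=1}^{k}\lambda_i\,|Y_i\setminus X|.\]
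\end{theorem}

Since the right-hand side involves only $Y\setminus X$, the estimate remains useful after complementation.
Call $X\subseteq E$ a \emph{cover} if $V(X)$ spans $\bM$.
In the two special cases above, the covers are the common spanning sets of $q$ matroids and the set covers by sets of size at most $q$.

\begin{theorem}\label{thm:cover}
In a weighted matroid $q$-parity instance, the weight of a lex-minimal cover is at most $1/\rho_q(\alpha_w)$ times the minimum weight of a cover.
If $q=2$ and $\alpha_w>2$, then the lex-minimal covers are exactly the minimum-weight covers.
\end{theorem}

One family of examples shows that all four theorems are sharp.
For $n\ge1$, let $H_n$ be the hypergraph on $\{1,\dots,n\}\times\{1,\dots,q\}$ with the \emph{heavy} edges
\[y_j=\{j\}\times\{1,\dots,q\}\quad(1\le j\le n),\qquad x_j=\{(j,1),(j+1,2)\}\quad(1\le j<n),\]
and with a \emph{light} singleton edge at each of the $(q-2)n+2$ vertices that lie in no $x_j$.
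Heavy edges have weight $a$ and light edges have weight $b<a$.
No edge has two vertices with the same second coordinate, so padding the edges with new vertices turns matching in $H_n$ into an instance of $q$-dimensional matching.
For $q=2$ and $n=1$, this is the example in \cite{BKYY}.

The intersection graph of the heavy edges is the path $y_1,x_1,y_2,\dots,x_{n-1},y_n$.
Hence $Y=\{y_1,\dots,y_n\}$ is the unique largest matching of heavy edges.
It covers every vertex, so it is the unique lex-maximal matching.
The remaining edges form a matching $X$, and
\[w(Y)=na,\qquad w(X)=(n-1)a+\bigl((q-2)n+2\bigr)b.\]
\begin{itemize}
\item Let $a/b=\alpha$.
If $\alpha\le2$, then $w(Y)/w(X)=\rho_q(\alpha)$ for $n=1$.
If $\alpha>2$, then $w(Y)/w(X)\to\rho_q(\alpha)$ as $n\to\infty$.
So the ratio in Theorem~\ref{thm:ratio} cannot be improved for any $q\ge2$ and $\alpha>1$.
\item If $a/b\le 2+(q-2)n$, then $w(X)\ge w(Y)$, and some maximum-weight matching is not lex-maximal.
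So the threshold in Theorem~\ref{thm:threshold} is exact for every $|Y_{<k}|=n\ge1$.
In particular, no constant threshold exists when $q\ge3$.
\item Let weights $w_1>\dots>w_k$ and positive integers $n_1,\dots,n_k$ be given.
For each $i<k$, take $n_i$ copies of $H_1$ if $w_i\le2w_{i+1}$ and one copy of $H_{n_i}$ otherwise, with $(a,b)=(w_i,w_{i+1})$.
Form their disjoint union, and add $n_k$ isolated edges of weight $w_k$ to both $X$ and $Y$.
The lex-maximal profile is $(n_1,\dots,n_k)$, and the two sides in Theorem~\ref{thm:additive} differ by $\sum_{i<k}\max\{0,w_i-2w_{i+1}\}<w_1$.
So that theorem is tight up to the weight of one element, whatever the weights are.
\item Each vertex of $H_n$ lies in exactly two edges, so the covers are the complements of the matchings.
Thus $X$ is the lex-minimal cover and $Y$ is a cover, and the ratio in Theorem~\ref{thm:cover} cannot be improved either.
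\end{itemize}

\section{Proofs}
As in \cite{BKYY}, we turn a given solution into a lex-maximal one by improvements that discard few light elements.
For $q\ge3$, the number of discarded elements cannot be bounded by a constant.
We therefore direct all improvements toward one fixed lex-maximal solution and charge the loss to its elements as they enter.

For solutions $A$ and $B$, let
\[[A,B]\coloneqq\{\,S\subseteq E\mid S\text{ is feasible and }A\cap B\subseteq S\subseteq A\cup B\,\}.\]
If $S\in[A,B]$, then $[A,S]$ and $[S,B]$ are contained in $[A,B]$, and $A\sd B$ is the disjoint union of $A\sd S$ and $S\sd B$.
The following notion adapts the eligible solutions of \cite[Definition~3.1]{BKYY}.

\begin{definition}\label{def:step}
Let $Y$ be a lex-maximal solution, let $X$ be a solution that is not lex-maximal, and let $i$ be the first index with $|X_i|\ne|Y_i|$.
A solution $X'\in[X,Y]$ is a \emph{step from $X$ toward $Y$} if, with $T\coloneqq X'\setminus X$,
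\begin{itemize}
\item $T\subseteq Y_{\le i}$,
\item $|X'_j|=|X_j|$ for all $j<i$ and $|X'_i|=|X_i|+1$, and
\item $|X_{>i}\setminus X'|\le2+(q-2)|T|$.
\end{itemize}
\end{definition}

\begin{lemma}\label{lem:step}
If $Y$ is a lex-maximal solution and $X$ is a solution that is not lex-maximal, then there is a step from $X$ toward $Y$.
\end{lemma}

To find a step, we use the edges of the convex hull of the solutions in place of augmenting paths.

\begin{definition}\label{def:adjacent}
Two distinct solutions $A$ and $B$ are \emph{adjacent} if there is a function $c\colon E\to\RR$ such that the maximizers of $c(S)$ over $S\in[A,B]$ are exactly $A$ and $B$.
\end{definition}

This is the usual adjacency of vertices, because $[A,B]$ is the vertex set of a face of the convex hull.
Let $r$ be the rank function of $\bM$, and define the \emph{nullity} of $X\subseteq E$ by
\[\eta(X)\coloneqq|V(X)|-r(V(X)).\]
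It is a nonnegative integer that vanishes exactly when $X$ is feasible.
Since $r$ is submodular and the blocks are disjoint, all $S,S'\subseteq E$ satisfy
\begin{equation}\label{eq:super}
\eta(S)+\eta(S')\le\eta(S\cup S')+\eta(S\cap S').
\end{equation}
The next lemma is the main new ingredient.
It requires no bound on the block sizes.

\begin{lemma}\label{lem:adjacent}
If $A$ and $B$ are adjacent solutions, then $|A\sd B|\le\eta(A\cup B)+1$.
\end{lemma}

We first derive the theorems from Lemma~\ref{lem:step}.
Section~\ref{sec:adjacent} then proves Lemma~\ref{lem:adjacent}, and Section~\ref{sec:step} uses it to prove Lemma~\ref{lem:step}.

\begin{proof}[Proof of Theorems~\ref{thm:ratio}, \ref{thm:threshold}, and \ref{thm:additive}]
Fix a lex-maximal solution $Y$.
Let $X'$ be a step from a solution $X$ toward $Y$, with $i$ and $T$ as in Definition~\ref{def:step}.
The step gains $w_i$ on $E_{\le i}$, and each element of $X_{>i}$ weighs at most $w_{i+1}$.
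Hence
\begin{equation}\label{eq:loss}
w(X)-w(X')\le\bigl(2+(q-2)|T|\bigr)w_{i+1}-w_i.
\end{equation}

Under the hypothesis of Theorem~\ref{thm:threshold}, the right-hand side is negative: if $i<k$, then $|T|\le|Y_{<k}|$ and $w_i\ge\alpha_ww_{i+1}$, and if $i=k$, then $w_{i+1}=0$.
By Lemma~\ref{lem:step}, every maximum-weight solution is therefore lex-maximal.
All lex-maximal solutions have the same weight, so Theorem~\ref{thm:threshold} follows.

We now drop that hypothesis.
The set $T$ contains an element of weight $w_i$, because $|X'_i|>|X_i|$.
Charge $qw_{i+1}-w_i\le\lambda_i$ to one such element.
Every other element of $T$ has weight $w_j$ for some $j\le i$, and we charge $(q-2)w_{i+1}\le(q-2)w_{j+1}\le\lambda_j$ to it.
The charges add up to the right-hand side of \eqref{eq:loss}, so
\begin{equation}\label{eq:charge}
w(X)-w(X')\le\sum_{j=1}^k\lambda_j\,|T_j|.
\end{equation}

Start from any solution $X$ and take steps toward $Y$ as long as the current solution is not lex-maximal.
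Each step adds a nonempty set $T\subseteq Y$ and removes no element of $Y$.
Thus the sets $T$ of the successive steps are pairwise disjoint subsets of $Y\setminus X$, and the process ends with a solution of weight $w(Y)$.
Summing \eqref{eq:charge} over the steps proves Theorem~\ref{thm:additive}.

Finally, $w_{i+1}\le w_i/\alpha_w$ gives
\[\frac{\lambda_i}{w_i}\le\frac{q-2}{\alpha_w}+\max\Bigl\{0,\frac{2}{\alpha_w}-1\Bigr\}=\frac{1}{\rho_q(\alpha_w)}-1\qquad(1\le i\le k).\]
By Theorem~\ref{thm:additive}, every solution $X$ satisfies
\begin{equation}\label{eq:difference}
w(X)-w(Y)\le\Bigl(\frac{1}{\rho_q(\alpha_w)}-1\Bigr)\,w(Y\setminus X).
\end{equation}
As $\rho_q(\alpha_w)\le1$ and $w(Y\setminus X)\le w(Y)$, we obtain Theorem~\ref{thm:ratio}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cover}]
A subset of $V$ spans $\bM$ if and only if its complement is independent in the dual matroid $\bM^*$.
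So the covers are the complements of the solutions of $(\bM^*,\cV,w)$.
Complementation reverses both the lexicographic order and the order by weight.
The second statement is therefore Theorem~\ref{thm:threshold} for the dual instance.

For the first statement, let $C$ be a lex-minimal cover and let $D$ be a minimum-weight cover.
Apply \eqref{eq:difference} to the dual instance with $Y=E\setminus C$ and $X=E\setminus D$.
Since $Y\setminus X=D\setminus C$, we get
\[w(C)-w(D)\le\Bigl(\frac{1}{\rho_q(\alpha_w)}-1\Bigr)\,w(D\setminus C)\le\Bigl(\frac{1}{\rho_q(\alpha_w)}-1\Bigr)\,w(D).\qedhere\]
\end{proof}

\subsection{Adjacency: Proof of Lemma~\ref{lem:adjacent}}\label{sec:adjacent}
We begin with a reformulation of adjacency that involves only strict inequalities.

\begin{claim}\label{cl:criterion}
Let $A$ and $B$ be solutions, and let $e\in A\setminus B$.
Then $A$ and $B$ are adjacent if and only if there is a function $c\colon E\to\RR$ such that $A$ is the unique maximizer of $c$ among the members of $[A,B]$ containing $e$, and $B$ is the unique maximizer among those avoiding $e$.
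\end{claim}

\begin{proof}
A function as in Definition~\ref{def:adjacent} has this property.
Conversely, the property does not depend on the value $c(e)$, so we may choose that value to make $c(A)=c(B)$.
The maximizers over $[A,B]$ are then exactly $A$ and $B$.
\end{proof}

We prove the lemma simultaneously for all partitions of $V$ into nonempty blocks, by induction on
\[\sigma(A,B)\coloneqq\sum_{e\in A\sd B}(|V_e|-1).\]
The base case is the familiar description of the edges of a matroid polytope.

\begin{claim}\label{cl:base}
Lemma~\ref{lem:adjacent} holds if $\sigma(A,B)=0$.
\end{claim}

\begin{proof}
Identify each $e\in A\sd B$ with the single element of $V_e$.
Let $\bN$ be the matroid obtained from $\bM$ by contracting the independent set $V(A\cap B)$ and restricting to $A\sd B$.
The members of $[A,B]$ are the unions of $A\cap B$ with the independent sets of $\bN$.
Put $P\coloneqq A\setminus B$ and $Q\coloneqq B\setminus A$.
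By symmetry, we may assume that there is an element $a\in P$.
Let $c$ be as in Definition~\ref{def:adjacent}.

If $Q+a$ is independent in $\bN$, then $A-a$ and $B+a$ belong to $[A,B]$.
Their $c$-values add up to $c(A)+c(B)$, so both are maximizers.
Hence $A-a=B$ and $|A\sd B|=1$.

Otherwise, $Q+a$ contains a unique circuit $\Gamma$ of $\bN$, and $\eta(A\cup B)\ge1$.
The element $a$ is spanned by $\Gamma-a$ but not by $P-a$, so some $b\in\Gamma-a$ is not spanned by $P-a$.
Then $A-a+b$ and $B+a-b$ belong to $[A,B]$, and again both are maximizers.
Hence $A-a+b=B$ and $|A\sd B|=2\le\eta(A\cup B)+1$.
\end{proof}

Now let $A$ and $B$ be adjacent with $\sigma(A,B)>0$.
By symmetry, we may assume that some $e\in A\setminus B$ has $|V_e|\ge2$.
Take $c$ as in Claim~\ref{cl:criterion} for this $e$.
The required property consists of finitely many strict inequalities.
So, after a small perturbation, we may also assume that distinct subsets of $E-e$ have distinct $c$-values.

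Split $V_e$ into two nonempty blocks $V_u$ and $V_v$, leaving $\bM$ unchanged.
The new instance has index set $E-e+u+v$, and we extend $c$ to it by $c(u)=c(v)=0$.
Put $\hat A\coloneqq A-e+u+v$.
From here on, every expression involving $\hat A$, or the set $C$ defined below, refers to the new instance.
We have
\begin{equation}\label{eq:split}
|\hat A\sd B|=|A\sd B|+1,\qquad\eta(\hat A\cup B)=\eta(A\cup B),\qquad\sigma(\hat A,B)=\sigma(A,B)-1.
\end{equation}
The members of $[\hat A,B]$ containing both $u$ and $v$ correspond to the members of $[A,B]$ containing $e$, and this correspondence shifts all $c$-values by the same constant.
The members containing neither $u$ nor $v$ are the members of $[A,B]$ avoiding $e$.
Hence
\begin{enumerate}
\item[(i)] $\hat A$ is the unique maximizer of $c$ among the members of $[\hat A,B]$ containing both $u$ and $v$;
\item[(ii)] $B$ is the unique maximizer of $c$ among the members of $[\hat A,B]$ containing neither $u$ nor $v$.
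\end{enumerate}
Some members of $[\hat A,B]$ contain $u$ but not $v$, for example $\hat A-v$, and their $c$-values are pairwise distinct.
So there is a set $C$ such that
\begin{enumerate}
\item[(iii)] $C$ is the unique maximizer of $c$ among the members of $[\hat A,B]$ containing $u$ but not $v$.
\end{enumerate}

\begin{claim}\label{cl:middle}
$C$ is adjacent to both $\hat A$ and $B$.
\end{claim}

\begin{proof}
Every member of $[\hat A,C]$ belongs to $[\hat A,B]$ and contains $u$.
By (i) and (iii), Claim~\ref{cl:criterion} applies to $\hat A$, $C$, and the element $v\in\hat A\setminus C$.
Every member of $[C,B]$ belongs to $[\hat A,B]$ and avoids $v$.
By (iii) and (ii), Claim~\ref{cl:criterion} applies to $C$, $B$, and the element $u\in C\setminus B$.
\end{proof}

The sets $\hat A\sd C$ and $C\sd B$ partition $\hat A\sd B$.
Thus $\sigma(\hat A,C)$ and $\sigma(C,B)$ are at most $\sigma(\hat A,B)<\sigma(A,B)$, and the induction hypothesis applies to both pairs.
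Moreover, since $\hat A\cap B\subseteq C\subseteq\hat A\cup B$, the sets $\hat A\cup C$ and $C\cup B$ have union $\hat A\cup B$ and intersection $C$, and $\eta(C)=0$.
By \eqref{eq:super} and \eqref{eq:split},
\begin{align*}
|A\sd B|+1&=|\hat A\sd C|+|C\sd B|\\
&\le\eta(\hat A\cup C)+\eta(C\cup B)+2\\
&\le\eta(\hat A\cup B)+2=\eta(A\cup B)+2.
\end{align*}
This completes the induction and proves Lemma~\ref{lem:adjacent}.

\begin{remark}
Two special cases of the lemma follow from earlier work.
For matchings in a hypergraph, $\eta(A\cup B)$ is the number of vertices covered twice by $A\sd B$.
Chv\'atal's criterion for stable set polytopes \cite{Chvatal} says that $A$ and $B$ are adjacent if and only if the intersection graph of $A\sd B$ is connected, and the lemma follows by counting the edges of a spanning tree.
For $q=2$, the inequality $\eta(A\cup B)\le2|A\setminus B|$ turns the lemma into the weaker statement $|B|\le|A|+1$, which also follows from the interpolation property in \cite{HM}.
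Lemma~\ref{lem:adjacent} shows that the spanning tree count is valid for all matroids and all block sizes, where no graph describes the conflicts.
\end{remark}

\subsection{Augmentation: Proof of Lemma~\ref{lem:step}}\label{sec:step}
Let $i$ be the first index with $|X_i|\ne|Y_i|$.
As $Y$ is lex-maximal, $|X_i|<|Y_i|$.
We set aside the light elements of $X$ that are not in $Y$, improve the rest, and then put back as many of them as we can.
Define
\[K\coloneqq X\cap Y,\qquad A\coloneqq X_{\le i}\cup K,\qquad Z\coloneqq Y_{\le i}\cup K,\qquad L\coloneqq X\setminus A=X_{>i}\setminus Y.\]
The sets $A\subseteq X$ and $Z\subseteq Y$ are feasible, and $Z$ is lex-larger than $A$.
Every $S\in[A,Z]$ satisfies $K\subseteq S$ and $S_{>i}=K_{>i}$.

Among the members of $[A,Z]$ that are lex-larger than $A$, choose $B$ with $|A\sd B|$ minimum.
By this choice,
\begin{equation}\label{eq:minimal}
\text{$B$ is the only member of $[A,B]$ that is lex-larger than $A$.}
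\end{equation}
Put $T\coloneqq B\setminus A$, and note that $T\subseteq Z\setminus A=Y_{\le i}\setminus X$.

\begin{claim}\label{cl:profile}
$|B_j|=|A_j|$ for all $j\ne i$, and $|B_i|=|A_i|+1$.
\end{claim}

\begin{proof}
For $j>i$, we have $B_j=K_j=A_j$.
The profiles of $A$ and $Y$ agree before index $i$.
If the profiles of $B$ and $A$ first differed before $i$, then $B$ would be lex-larger than $Y$, which is impossible.
So they differ only at $i$, and $|B_i|>|A_i|$.
If $|B_i|\ge|A_i|+2$, then for any $e\in B_i\setminus A$ the set $B-e\in[A,B]$ is still lex-larger than $A$, contrary to \eqref{eq:minimal}.
\end{proof}

\begin{claim}\label{cl:neighbor}
$A$ and $B$ are adjacent.
\end{claim}

\begin{proof}
Let $N\coloneqq|E|+1$, and define $W(e)\coloneqq N^{k-j+1}$ for $e\in E_j$.
Then $W(S)/N$ is the integer whose digits in base $N$ form the profile of $S$.
Thus $W(S)\ge W(A)+N$ if $S$ is lex-larger than $A$, and $W(S)\le W(A)$ otherwise.
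Put $c(e)\coloneqq W(e)+1$ for $e\in A$ and $c(e)\coloneqq W(e)-1$ for $e\notin A$, so that
\[c(S)-c(A)=W(S)-W(A)-|S\sd A|.\]
By \eqref{eq:minimal}, we have $c(B)>c(A)$, and $c(A)>c(S)$ for every $S\in[A,B]$ other than $A$ and $B$.
Now apply Claim~\ref{cl:criterion} to $B$, $A$, and any element of the nonempty set $B\setminus A$.
\end{proof}

\begin{claim}\label{cl:nullity}
$\eta(B\cup L)\le2+(q-2)|T|$.
\end{claim}

\begin{proof}
Claim~\ref{cl:profile} gives $|B|=|A|+1$, so $|A\sd B|=2|T|-1$.
By Claim~\ref{cl:neighbor} and Lemma~\ref{lem:adjacent},
\[\eta(A\cup B)\ge2|T|-2.\]
Since $X$ is feasible, $r(V(X\cup T))\ge|V(X)|$, and hence $\eta(X\cup T)\le|V(T)|\le q|T|$.
The sets $A\cup B$ and $B\cup L$ have union $X\cup T$ and intersection $B$, and $\eta(B)=0$.
So \eqref{eq:super} yields
\[\eta(B\cup L)\le\eta(X\cup T)-\eta(A\cup B)\le q|T|-(2|T|-2).\qedhere\]
\end{proof}

It remains to make $B\cup L$ feasible.
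Suppose that $L'\subseteq L$ and $\eta(B\cup L')>0$.
Then $V(B\cup L')$ contains a circuit of $\bM$.
Because $V(B)$ is independent, this circuit meets $V_e$ for some $e\in L'$.
Deleting an element of a circuit lowers the nullity by one, and further deletions do not raise it, so $\eta(B\cup(L'-e))<\eta(B\cup L')$.
Starting from $L'=L$ and repeating, we reach a feasible set $X'\coloneqq B\cup L'$ with $|L\setminus L'|\le\eta(B\cup L)$.

We have $K\subseteq X'\subseteq X\cup Y$, so $X'\in[X,Y]$.
Furthermore, $X'\setminus X=T\subseteq Y_{\le i}$, which is the first condition of Definition~\ref{def:step}.
The second follows from Claim~\ref{cl:profile}, since $X'_{\le i}=B_{\le i}$ and $X_{\le i}=A_{\le i}$.
The third follows from Claim~\ref{cl:nullity}, since $X_{>i}\setminus X'=L\setminus L'$.
Thus $X'$ is a step from $X$ toward $Y$, and Lemma~\ref{lem:step} is proved.

\section{Concluding Remarks}
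We have determined the worst-case weight of a lex-maximal solution in matroid $q$-parity for all $q\ge2$ and $\alpha>1$.
The ratio rises from the greedy bound $1/q$ as $\alpha\to1$, through $2/q$ at $\alpha=2$, to $1$ as $\alpha\to\infty$.
The formula changes at $\alpha=2$ for every $q$, and arbitrary matroids behave no worse than $q$-dimensional matchings.
These results compare two notions of optimality and do not provide an efficient algorithm: finding a lex-maximal solution is at least as hard as the unweighted problem.

The guarantee also holds for all cardinality bounds at once, which is the robustness property studied in \cite{MSS}.
Pad every block to size $q$ with coloops and truncate the matroid at rank $q\ell$.
The solutions that remain are exactly those of size at most $\ell$.
The $\ell$ heaviest elements of a lex-maximal solution $Y$ (all of $Y$ if $|Y|<\ell$) are lex-maximal among them, because a lex-larger set of size at most $\ell$ would also be lex-larger than $Y$.
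By Theorem~\ref{thm:ratio}, these elements have at least $\rho_q(\alpha_w)$ times the weight of any solution of size at most $\ell$.

The greedy bound $1/q$ holds in the wider class of $q$-extendible independence systems, but Theorem~\ref{thm:ratio} does not.
The proof of \cite[Lemma~9]{MSS} exhibits a $2$-extendible system with weights $1$ and $2$ in which the lex-maximal solution has weight $4$ and another solution has weight $5$.
It would be interesting to characterize, for each $q$, the independence systems in which the ratio $\rho_q(\alpha_w)$ holds for all weights.

\end{document}
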